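# Exact Long-Step Trade-Offs for Primal and Dual Barriers on Homogeneous Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-step constant of a barrier is the largest factor by which its Hessian can grow along a direction in the cone. For every homogeneous cone, we determine exactly which bounds on three quantities can be met together by a logarithmically homogeneous self-concordant barrier: its parameter, its long-step constant, and the long-step constant of its conjugate. The answer is an explicit system of linear inequalities. Every solution is realized by a weighted form of the recursive barriers of Güler–Tunçel and Shevchenko. In rank $r\ge 2$, the unweighted primal and dual barriers have constants at most $r-1$. Weights bring both constants down to at most an explicit number $c_r=r/\log 4+O(1)$, and we give a cone on which no such barrier, whatever its parameter, does better. The main tool is an integral formula for the Hessian in terms of the negative pivots of a matrix pencil.

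**Key words.** Self-concordant barrier, homogeneous cone, Siegel cone, Legendre–Fenchel transformation, long-step Hessian estimate, duality mapping, inertia.

## 1. Introduction

This paper determines how far the recursive primal and dual barriers for a homogeneous cone $K$ can be improved when the long-step behavior of their Hessians is taken into account. The primal barrier $F_K$ is due to Güler and Tunçel [1], and the recursion for its conjugate $F_K^*$ is due to Shevchenko [2]. Their common parameter is the rank of $K$, and it cannot be lowered [1]. We show that every attainable compromise between the parameter and the long-step behavior is obtained by inserting weights into these recursions.

All cones below are open, convex, nonempty and free of straight lines. A cone is *homogeneous* if its linear automorphisms act transitively on it. We write $K^*$ for the open dual cone, and $x\succeq y$ for $x-y\in\overline K$.

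**Definition 1.1.** A convex $C^3$ function $F:K\to\mathbb R$ is a *$\theta$-normal barrier* if it tends to infinity at $\partial K$ and

$$|D^3F(x)[h,h,h]|\le 2\,(D^2F(x)[h,h])^{3/2},\qquad F(tx)=F(x)-\theta\log t\quad(t>0).$$

We use three standard properties of such functions [3].

- (B1) If $D^2F(x)[h,h]<1$, then $x+h\in K$.
- (B2) If $w\in\overline K$, then $(D^2F(x)[w,w])^{1/2}\le -DF(x)[w]$.
- (B3) The conjugate $F^*(y)=\sup_{x\in K}\{-\langle x,y\rangle-F(x)\}$ is a $\theta$-normal barrier for $K^*$.

Self-concordance compares Hessians at nearby points. The following constants measure what happens over long distances.

**Definition 1.2.** The *long-step constant* $\kappa(F)$ of a normal barrier is the least $C$ such that

$$D^2F(x)[h,h]\le C\,D^2F(y)[h,h]\qquad\text{for all } x\succeq y \text{ in } K \text{ and all } h.$$

The *order-reversal constant* $\rho(F)$ is the least $C$ such that

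$$-DF(x)[w]\le -C\,DF(y)[w]\qquad\text{for all } x\succeq y \text{ in } K \text{ and all } w\in\overline K.$$

By logarithmic homogeneity, $\alpha y\preceq x\preceq\beta y$ with $\alpha,\beta>0$ implies the long-step Hessian estimate

$$\frac{1}{\kappa(F)\beta^2}\,D^2F(y)\le D^2F(x)\le\frac{\kappa(F)}{\alpha^2}\,D^2F(y).$$

The equality $\rho(F)=1$ says that the duality mapping $x\mapsto-\nabla F(x)$ reverses order. For $w\in\overline K$ we have $0\le -DF(x+tw)[w]\le\theta/t$, so $-DF(x)[w]=\int_0^\infty D^2F(x+tw)[w,w]\,dt$. Hence

$$1\le\rho(F)\le\kappa(F). \tag{1}$$

The self-scaled barriers of Nesterov and Todd [4] satisfy $\kappa(F)=\kappa(F^*)=1$. Barriers with $\kappa(F)=1$ are said to have *negative curvature*, a property used in the algorithmic analyses of [5, 6, 7]. Güler [5] showed that every homogeneous cone of rank $r$ has such a barrier, given by a hyperbolic polynomial of degree $2^{r-1}$. The degrees of these polynomials were studied further in [8, 9].

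For the pair $F,F^*$ there is an obstruction. Kai [10] proved that a homogeneous cone is symmetric if a duality mapping associated with its triangular group reverses order together with its inverse. The only general quantitative bound we know of is $\kappa(F)\le4\theta^2$, due to Nesterov and Tunçel [6].

We obtain the following results for normal barriers on a homogeneous cone $K$ of rank $r\ge2$.

1. The bounds on $\theta$, $\kappa(F)$ and $\kappa(F^*)$ that can be met together are described exactly by linear inequalities in $r$ weights. They depend only on the dimensions of the blocks of $K$. The answer is the same with $\rho$ in place of $\kappa$.
2. The constants $\kappa(F_K)$ and $\kappa(F_K^*)$ are integers not exceeding $r-1$.
3. Some barrier with parameter at most $2r$ has both constants at most $c_r=r/\log4+O(1)$.
4. For $1\le C\le r$, some barrier with $\kappa(F)\le C$ has parameter at most $\lceil C\rceil(1+1/C)^{r-\lceil C\rceil}$.

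One cone of dimension $2^r-1$ shows that the constants $r-1$ and $c_r$, and the parameter in item 4, are all best possible. These are statements about barriers, and we do not derive iteration bounds from them.

In Section 2 we compute both constants for the weighted recursive barriers. Section 3 treats their conjugates and proves that no other normal barrier does better. Section 4 contains examples, one of which shows that computing $\kappa(F_K)$ is NP-hard.

## 2. Long-Step Constants of the Weighted Primal Barriers

We first describe the cone and its barriers in matrix form. Take block sizes $m_1,\dots,m_r$ and subspaces $\mathcal V_{kj}\subset\mathbb R^{m_k\times m_j}$, $j<k$, such that

- (V1) $AB\in\mathcal V_{ki}$ for $A\in\mathcal V_{kj}$, $B\in\mathcal V_{ji}$, $i<j<k$;
- (V2) $AB^T\in\mathcal V_{kj}$ for $A\in\mathcal V_{ki}$, $B\in\mathcal V_{ji}$, $i<j<k$;
- (V3) $AA^T$ is a scalar matrix for $A\in\mathcal V_{kj}$.

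Let $\mathcal T$ be the algebra of block lower triangular matrices with scalar diagonal blocks and with block $(k,j)$ in $\mathcal V_{kj}$. Let $G\subset\mathcal T$ be the group of matrices with positive diagonal, and put $\mathcal V=\{T+T^T:T\in\mathcal T\}$. Then $TxT^T\in\mathcal V$ for $T\in\mathcal T$ and $x\in\mathcal V$.

Ishi [11] proved that every homogeneous cone of rank $r$ is linearly isomorphic to a cone

$$K=\{x\in\mathcal V:\ x\text{ is positive definite}\}=\{TT^T:\ T\in G\}$$

of this kind (see also [12, Section 2]). We fix such a *matrix form* of $K$. The order $\succeq$ is then the semidefinite order.

We write $e$ for the identity matrix, $P_k$ for the projector onto the $k$th block, and $x_{kk}$ for the scalar in the $k$th diagonal block of $x$. Put

$$n_{kj}=\dim\mathcal V_{kj}\ \ (j<k),\qquad n_{kk}=1,\qquad n_{kj}=0\ \ (j>k).$$

A block row $A\in P_k\mathcal T$ satisfies $AA^T=|A|^2P_k$, where the norm comes from $\langle A,B\rangle=\operatorname{tr}(AB^T)/m_k$. We extend this inner product to $\mathcal T$ by making different block rows orthogonal.

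**Definition 2.1.** An element $x\in\mathcal V$ is *regular* if its leading principal block submatrices are nonsingular. Block elimination then gives

$$x=T\Big(\sum_k\chi_k(x)P_k\Big)T^T,$$

where $T\in G$ has unit diagonal. The scalars $\chi_k(x)$ are the *pivots* of $x$, and we put $N(x)=\{k:\chi_k(x)<0\}$.

Let $x_{<k}$ consist of the first $k-1$ block rows and columns of $x$, and let $v$ be the part of block row $k$ to the left of the diagonal. Then

$$\chi_k(x)\,\mathrm{Id}=x_{kk}\,\mathrm{Id}-v\,x_{<k}^{-1}v^T,\qquad \chi_k(TxT^T)=T_{kk}^2\,\chi_k(x)\quad(T\in G). \tag{2}$$

For $s\in\mathbb R^r$, define $F_s=-\sum_k s_k\log\chi_k$ on $K$. From (2),

$$F_s(TxT^T)=F_s(x)-2\sum_k s_k\log T_{kk},\qquad -DF_s(e)[h]=\sum_k s_kh_{kk}. \tag{3}$$

Splitting off the first block exhibits $K$ as a Siegel cone over a cone of rank $r-1$, and

$$F_s\begin{pmatrix}t\,\mathrm{Id}&u^T\\u&x'\end{pmatrix}=F_{s'}(x'-uu^T/t)-s_1\log t,\qquad s'=(s_2,\dots,s_r). \tag{4}$$

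With unit weights this is the recursion of [1], so $F_K=F_{(1,\dots,1)}$. The next lemma follows by carrying a weight through the proof of [2, Theorem 2.1].

**Lemma 2.1.** *If all $s_k\ge1$, then $F_s$ is a normal barrier with parameter $\sum_k s_k$.*

*Proof.* Logarithmic homogeneity is clear. The barrier property follows from $0<\chi_k(x)\le x_{kk}$ and $\det x=\prod_k\chi_k(x)^{m_k}$.

We prove convexity and self-concordance by induction on $r$. By (3) it suffices to work at $e$. Let $h$ have components $(\eta,\xi,\tau)$ corresponding to $(x',u,t)$. Expanding (4) gives

$$\begin{aligned}D^2F_s[h,h]&=D^2F_{s'}[\eta,\eta]-2DF_{s'}[\xi\xi^T]+s_1\tau^2,\\ D^3F_s[h,h,h]&=D^3F_{s'}[\eta,\eta,\eta]-6D^2F_{s'}[\eta,\xi\xi^T]+6\tau DF_{s'}[\xi\xi^T]-2s_1\tau^3.\end{aligned}$$

The three terms in the first line are nonnegative. Call them $a^2,b^2,c^2$ with $a,b,c\ge0$, and scale $h$ so that their sum is $1$. By (B2), the Cauchy–Schwarz inequality and $s_1\ge1$,

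$$|D^3F_s[h,h,h]|\le2a^3+3(a+c)b^2+2c^3=(a+c)\big(3-(a+c)^2\big)\le2.\qquad\square$$

For $J\subset\{1,\dots,r\}$, write $s(J)=\sum_{i\in J}s_i$ and $n_k(J)=\sum_{i\in J}n_{ki}$.

**Definition 2.2.** A set $J$ is *$j$-admissible* if $n_k(J)\le n_{kj}$ for every $k\in J$. The family of these sets is denoted by $\mathcal A_j$.

The set $\{j\}$ belongs to $\mathcal A_j$. Every other member of $\mathcal A_j$ is contained in $\{j+1,\dots,r\}$. Indeed, $k\in J$ forces $n_{kj}\ge1$, and if $J$ contains both $j$ and some $k>j$, then $n_k(J)\ge n_{kj}+1$.

**Theorem 2.1.** *If all $s_k\ge1$, then*

$$\rho(F_s)=\kappa(F_s)=\max_{1\le j\le r}\ \max_{J\in\mathcal A_j}\frac{s(J)}{s_j}. \tag{5}$$

The upper bound rests on two lemmas. The first applies the finite-dimensional case of Krein's spectral shift idea [13] to each pivot.

**Lemma 2.2.** *For $x\in K$ and $h\in\mathcal V$, the elements $\lambda x\pm h$ are regular for all but finitely many $\lambda$, and*

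$$D^2F_s(x)[h,h]=\int_0^\infty2\lambda\,\big[s(N(\lambda x-h))+s(N(\lambda x+h))\big]\,d\lambda. \tag{6}$$

*Proof.* By (2) and (3) we may take $x=e$. The first claim is then clear. Both sides of (6) are linear in $s$, so we compare the coefficients of $s_k$.

Take a diagonal entry of the first identity in (2) and diagonalize $h_{<k}$. This gives

$$\phi(\lambda):=\chi_k(\lambda e-h)=\lambda-h_{kk}-\sum_{i=1}^p\frac{c_i}{\lambda-\mu_i},$$

with $p\ge0$, $c_i>0$ and $\mu_1<\dots<\mu_p$. On each of the $p+1$ intervals cut out by the poles, $\phi$ increases from $-\infty$ to $+\infty$. Its zeros therefore satisfy $\nu_0<\mu_1<\nu_1<\dots<\mu_p<\nu_p$, and

$$\{\phi<0\}=(-\infty,\nu_0)\cup(\mu_1,\nu_1)\cup\dots\cup(\mu_p,\nu_p).$$

Since $\chi_k(\lambda e+h)=-\phi(-\lambda)$, the coefficient of $s_k$ on the right of (6) is

$$\int_{\mathbb R}2\lambda\,\big(\mathbf 1_{\{\phi(\lambda)<0\}}-\mathbf 1_{\{\lambda<0\}}\big)\,d\lambda=\sum_{i=0}^p\nu_i^2-\sum_{i=1}^p\mu_i^2.$$

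On the other hand,

$$\chi_k(e-\alpha h)=\alpha\,\phi(1/\alpha)=\frac{\prod_{i=0}^p(1-\alpha\nu_i)}{\prod_{i=1}^p(1-\alpha\mu_i)}.$$

So the second derivative of $-\log\chi_k(e-\alpha h)$ at $\alpha=0$ is the same number. $\square$

When a matrix increases, its number of negative eigenvalues cannot increase. Its number of negative *pivots* can, since the blocks have different sizes. The second lemma says how this can happen.

**Lemma 2.3.** *If $a,b\in\mathcal V$ are regular and $a\succeq b$, then $N(a)$ is a disjoint union of possibly empty sets $J_j\in\mathcal A_j$, indexed by $j\in N(b)$.*

*Proof.* Fix $k$ and define a quadratic form $q_a$ on $P_k\mathcal T$ by $waw^T=q_a(w)P_k$. (These forms correspond to the basic quadratic maps of [14].) Factor $a$ as in Definition 2.1. The map $w\mapsto wT$ is a linear bijection of $P_k\mathcal T$, and

$$q_a(w)=\sum_{i\le k}\chi_i(a)\,|(wT)_{ki}|^2.$$

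Thus $q_a$ has exactly $n_k(N(a))$ negative eigenvalues. Since $q_a\ge q_b$,

$$n_k(N(a))\le n_k(N(b))\qquad\text{for every }k. \tag{7}$$

Start with all $J_j$ empty and distribute the elements of $N(a)$ in increasing order. When $k$ is reached, the sets $J_j$ contain exactly the smaller elements of $N(a)$. By (7),

$$\sum_{j\in N(b)}n_k(J_j)=n_k(N(a))-1<\sum_{j\in N(b)}n_{kj}.$$

Hence $n_k(J_j)+1\le n_{kj}$ for some $j\in N(b)$. Add $k$ to this set $J_j$. The admissibility inequality holds for $k$. The inequalities for the earlier elements $i$ are unchanged, because $n_{ik}=0$. $\square$

*Proof of Theorem 2.1.* Let $C$ be the right-hand side of (5), and let $x\succeq y$ be points of $K$. For $\lambda>0$ we have $\lambda x\pm h\succeq\lambda y\pm h$. For all but finitely many $\lambda$, Lemma 2.3 gives

$$s(N(\lambda x\pm h))=\sum_{j\in N(\lambda y\pm h)}s(J_j)\le C\,s(N(\lambda y\pm h)).$$

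Integrating as in (6), we get $\kappa(F_s)\le C$.

By (1), it remains to show that $\rho(F_s)\ge s(J)/s_j$ whenever $J\in\mathcal A_j$ and $j\notin J$. For $k\in J$, in increasing order, choose $u_k\in\mathcal V_{kj}$ with

$$|u_k|=1,\qquad u_ku_i^T=0\quad(i\in J,\ i<k).$$

This is possible: by (V2), the second requirement amounts to $n_k(J)-1<n_{kj}$ homogeneous linear equations. The matrix $u\in\mathcal TP_j$ with these blocks, and zero blocks elsewhere, satisfies $uu^T=\sum_{k\in J}P_k$.

For $\varepsilon>0$, the matrix $W=(u+\varepsilon e)/(1+\varepsilon)$ lies in $G$ and has operator norm at most $1$. Put $y=WW^T\preceq e$ and $w=WP_jW^T\in\overline K$. By (3),

$$-DF_s(y)[w]=s_j,\qquad \lim_{\varepsilon\to0}\big(-DF_s(e)[w]\big)=-DF_s(e)[uu^T]=s(J).\qquad\square$$

**Remark 2.1.** In particular, $\kappa(F_K)$ is the largest cardinality of an admissible set. For $r\ge2$ it is an integer between $1$ and $r-1$, whereas the general estimate of [6] gives $4r^2$.

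## 3. Optimal Trade-Offs for Primal and Dual Barriers

We now turn to conjugates, and then to arbitrary normal barriers. Identify $\mathcal V$ with its dual by

$$\langle x,y\rangle=\sum_kx_{kk}y_{kk}+2\sum_{j<k}\langle x_{kj},y_{kj}\rangle.$$

For $S\in G$, define $y^S$ by $\langle x,y^S\rangle=\langle SxS^T,y\rangle$. Let $\mathcal A_j^*$ be the family that Definition 2.2 associates with the transposed array of dimensions:

$$\mathcal A_j^*=\Big\{J:\ \sum_{i\in J}n_{ik}\le n_{jk}\ \text{ for every }k\in J\Big\}.$$

It contains $\{j\}$, and its other members are contained in $\{1,\dots,j-1\}$.

**Theorem 3.1.** *The maps $y\mapsto y^S$, $S\in G$, act transitively on $K^*$. If all $s_k\ge1$, then*

$$\rho(F_s^*)=\kappa(F_s^*)=\max_{1\le j\le r}\ \max_{J\in\mathcal A_j^*}\frac{s(J)}{s_j}.$$

*Proof.* We build a matrix form of $K^*$ from an operator of the kind used in the dual Siegel construction [15, 2]. Define the symmetric operator $U(y)$ on $\mathcal T$ by

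$$\langle U(y)X,X\rangle=\langle XX^T,y\rangle.$$

Since $\{XX^T:X\in\mathcal T\}=\overline K$, the linear map $U$ is injective, and $U(y)$ is positive definite exactly when $y\in K^*$.

Write $L_A$ for left multiplication by $A$, and order the block rows of $\mathcal T$ as $P_r\mathcal T,\dots,P_1\mathcal T$. The diagonal blocks of $U(y)$ are the scalars $y_{kk}$. The blocks below the diagonal are the maps $L_{y_{kj}}^T:P_k\mathcal T\to P_j\mathcal T$, $j<k$. These spaces of blocks have dimensions $n_{kj}$, and they satisfy the three conditions:

- (V1) follows from $L_A^TL_B^T=L_{BA}^T$.
- (V3) follows from $|AX|=|A|\,|X|$ for $A\in\mathcal V_{kj}$ and $X\in P_j\mathcal T$.
- For (V2), let $i<j<k$, $A\in\mathcal V_{ki}$ and $B\in\mathcal V_{kj}$. Choose $E\in\mathcal V_{ji}$ with $\langle E,Z\rangle=\langle A,BZ\rangle$ for all $Z\in\mathcal V_{ji}$. For $X\in P_i\mathcal T$ and $Y\in P_j\mathcal T$ we have $YX^T\in\mathcal V_{ji}$, and so $\langle AX,BY\rangle=\langle A,BYX^T\rangle=\langle EX,Y\rangle$. Thus $L_A^TL_B=L_E^T$.

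The triangular group of this matrix form consists of the operators $L_S^T$, $S\in G$, whose diagonal entries are the $S_{kk}$. Since $U(y^S)=L_S^TU(y)L_S$, the action is transitive. From (3),

$$F_s^*(y^S)=F_s^*(y)-2\sum_ks_k\log S_{kk}. \tag{8}$$

Therefore $F_s^*$ is, up to a constant, the weighted barrier of the new matrix form, with weight $s_k$ on the block $P_k\mathcal T$. Now apply Theorem 2.1. $\square$

The following theorem is the main result. An infinite value of $C$ or $C_*$ means that the corresponding restriction is absent.

**Theorem 3.2.** *Let $K$ be a homogeneous cone of rank $r$, let $\theta>0$, and let $C,C_*\in[1,\infty]$. The following statements are equivalent.*

*(a) $K$ has a normal barrier $F$ with parameter at most $\theta$, $\kappa(F)\le C$ and $\kappa(F^*)\le C_*$.*

*(b) $K$ has a normal barrier $F$ with parameter at most $\theta$, $\rho(F)\le C$ and $\rho(F^*)\le C_*$.*

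*(c) There are weights $s_1,\dots,s_r\ge1$ with sum at most $\theta$ such that, for every $j$,*

$$s(J)\le Cs_j\quad(J\in\mathcal A_j),\qquad s(J)\le C_*s_j\quad(J\in\mathcal A_j^*). \tag{9}$$

*For weights as in (c), the barrier $F_s$ satisfies (a).*

No invariance is assumed in (a) or (b). We obtain it by the classical device of averaging over an amenable group. Averaging need not preserve self-concordance, so the proof keeps track only of consequences of self-concordance that are linear in the barrier.

**Lemma 3.1.** *For every $\theta$-normal barrier $F$ for $K$, there are weights $s_k\ge1$ with sum $\theta$ such that $\rho(F_s)\le\rho(F)$ and $\rho(F_s^*)\le\rho(F^*)$.*

*Proof.* The group $G$ is solvable, hence amenable as a discrete group [16]. That is, there is a positive linear functional $M$ on the bounded functions $f:G\to\mathbb R$ such that $M1=1$ and $M_Tf(TS)=M_Tf(T)$ for all $S\in G$.

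For $T\in G$, put $H_T(x)=F(TxT^T)-F(TT^T)$. This is a $\theta$-normal barrier that vanishes at $e$, and it is nonincreasing by (B2). Therefore

$$-\theta\log\lambda_{\max}(x)\le H_T(x)\le-\theta\log\lambda_{\min}(x).$$

Given $y\in K^*$, choose $c>0$ with $\lambda_{\max}(x)\le c\langle x,y\rangle$ on $K$. Then

$$-\langle e,y\rangle\le H_T^*(y)\le\max_{t>0}\{\theta\log(ct)-t\}.$$

These bounds do not depend on $T$, so we may define

$$\Phi(x)=M_TH_T(x),\qquad\Psi(y)=M_TH_T^*(y).$$

We first identify these two functions. The definitions give

$$H_T(SxS^T)=H_{TS}(x)+H_T(SS^T),\qquad H_{TS}^*(y^S)=H_T^*(y)+H_T(SS^T).$$

The second identity is a version of [2, Lemma 3.2] for barriers that are not invariant. Applying $M$, and writing $\eta(S)=\Phi(SS^T)$, we obtain

$$\Phi(SxS^T)=\Phi(x)+\eta(S),\qquad\Psi(y^S)=\Psi(y)+\eta(S). \tag{10}$$

The function $\Phi$ is finite and convex, hence continuous. So $\eta:G\to\mathbb R$ is a continuous homomorphism. Conjugating $S$ by $\sum_k\varepsilon^kP_k$ and letting $\varepsilon\to0$ shows that $\eta(S)$ depends only on the diagonal of $S$. Thus $\eta(S)=-2\sum_ks_k\log S_{kk}$ for some $s\in\mathbb R^r$.

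It follows that $\Phi=F_s$, and logarithmic homogeneity gives $\sum_ks_k=\theta$.

Next we show that $s_j\ge1$. For $0<t\le1$, let $x(t)=e-(1-t)P_j$. Since $x(t)-tP_j\notin K$, properties (B1) and (B2) give $-DH_T(x(t))[P_j]\ge1/t$. Integration yields $H_T(x(t))\ge-\log t$. Applying $M$, we get $-s_j\log t\ge-\log t$, as required.

So $F_s$ is a normal barrier by Lemma 2.1. By (8), (10) and transitivity, $\Psi-F_s^*$ is constant.

Finally, $\rho(F)\le C$ holds if and only if

$$F(x+u)-F(x+u+w)\le C\,\big(F(x)-F(x+w)\big)\qquad(x\in K,\ u,w\in\overline K).$$

These inequalities pass from $F$ to every $H_T$, and then to $\Phi$. Each $H_T^*$ is obtained from $F^*$ by an automorphism of $K^*$ and an additive constant. So the corresponding inequalities for $F^*$ pass to $\Psi$. $\square$

*Proof of Theorem 3.2.* By (1), statement (a) implies (b). Lemma 3.1 and Theorems 2.1 and 3.1 show that (b) implies (c). If (c) holds, then $F_s$ satisfies (a) by Lemma 2.1 and the same two theorems. $\square$

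Let $\theta_K(C)$ be the least parameter of a normal barrier for $K$ with $\kappa(F)\le C$. An optimal barrier for this requirement is built one Siegel step at a time.

**Corollary 3.1.** *For $1\le C<\infty$ we have $\theta_K(C)=\sum_js_j$, where the weights are defined for $j=r,r-1,\dots,1$ by*

$$s_j=\max\Big\{1,\ \frac1C\max_{J\in\mathcal A_j,\ j\notin J}s(J)\Big\}.$$

*Proof.* These weights satisfy (9) with $C_*=\infty$. By downward induction on $j$, every other solution with all weights at least $1$ is componentwise at least as large. $\square$

The next corollary limits, on each individual cone, how much any pair can gain over $F_K,F_K^*$.

**Corollary 3.2.** *Every normal barrier $F$ for a homogeneous cone $K$ satisfies*

$$\kappa(F)\,\kappa(F^*)\ge\max\{\kappa(F_K),\kappa(F_K^*)\}.$$

*Proof.* Take weights satisfying (9) with $C=\kappa(F)$ and $C_*=\kappa(F^*)$. If $k\in J\in\mathcal A_j$, then $n_{kj}\ge1$. Hence $\{j\}\in\mathcal A_k^*$ and $s_j\le C_*s_k$. Summing over $k\in J$ gives $|J|s_j\le C_*s(J)\le CC_*s_j$. The same argument applies to $J\in\mathcal A_j^*$. $\square$

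To find the worst cone of a given rank, we use the following construction. Let $\Gamma$ be a directed graph on $\{1,\dots,r\}$ whose arcs lead from smaller to larger vertices. Index the $k$th block by the paths starting at $k$, including the path of length zero.

For a path $\pi$ from $j$ to $k$, let $A_\pi$ be the $(k,j)$ block with ones in the positions $(\omega,\pi\omega)$ and zeros elsewhere. Here $\pi\omega$ denotes concatenation. Whenever $\pi'$ starts where $\pi$ ends, $A_{\pi'}A_\pi=A_{\pi\pi'}$. If instead $\pi$ and $\pi'$ have the same starting vertex, and $\pi'$ ends no later than $\pi$, then

$$A_\pi A_{\pi'}^T=\begin{cases}A_{\pi''}&\text{if }\pi=\pi'\pi'',\\0&\text{otherwise.}\end{cases}$$

Hence the spaces $\mathcal V_{kj}=\operatorname{span}\{A_\pi:\pi\text{ leads from }j\text{ to }k\}$ satisfy (V1)–(V3). They define a homogeneous cone $K(\Gamma)$ of rank $r$, in which $n_{kj}$ is the number of paths from $j$ to $k$.

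Let $K_r$ be the cone obtained when all arcs $j\to k$, $j<k$, are present. It has $n_{kj}=2^{k-j-1}$ for $j<k$, and its dimension is $2^r-1$. It is a smaller relative of Nakashima's cone [9], which has $n_{kj}=2^{k-j}$ and could also be used below.

**Theorem 3.3.** *Let $r\ge2$, let $\gamma>1$ solve*

$$\gamma^{-\lfloor r/2\rfloor}+\gamma^{-\lceil r/2\rceil}=1,$$

*and put $c_r=1/(\gamma-1)$. Then $c_r=r/\log4+O(1)$, and every homogeneous cone $K$ of rank $r$ has the following properties.*

*(i) $\kappa(F_K)\le r-1$ and $\kappa(F_K^*)\le r-1$.*

*(ii) $\theta_K(C)\le q(1+1/C)^{r-q}$ for $1\le C<\infty$, where $q=\min\{r,\lceil C\rceil\}$.*

*(iii) $K$ has a normal barrier $F$ with parameter at most $2r$ and $\max\{\kappa(F),\kappa(F^*)\}\le c_r$.*

*For $K=K_r$, equality holds in (i) and (ii), and every normal barrier satisfies $\max\{\kappa(F),\kappa(F^*)\}\ge c_r$.*

*Proof.* On $K_r$, sorting the paths from $j$ to $k$ by their first arc gives $n_{kj}=\sum_{j<i\le k}n_{ki}$. Hence $\{j+1,\dots,r\}\in\mathcal A_j$. Sorting by the last arc gives $\{1,\dots,j-1\}\in\mathcal A_j^*$. For $C,C_*\ge1$, the system (9) for $K_r$ therefore reduces to

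$$\sum_{k>j}s_k\le Cs_j,\qquad\sum_{k<j}s_k\le C_*s_j\qquad(1\le j\le r). \tag{11}$$

Positive weights satisfying (11) satisfy (9) for every cone of rank $r$. So it suffices to study (11).

Unit weights satisfy (11) exactly when $C,C_*\ge r-1$. This proves (i) and its sharpness.

In Corollary 3.1 for $K_r$, let $\Theta_k$ be the sum of the last $k$ weights. Then $\Theta_1=1$ and $\Theta_{k+1}=\Theta_k+\max\{1,\Theta_k/C\}$. Thus $\Theta_k=k$ for $k\le\lceil C\rceil$, and each later step multiplies $\Theta_k$ by $1+1/C$. This proves (ii) and its sharpness.

Now put $a=\lfloor r/2\rfloor$ and $b=\lceil r/2\rceil$. The equation for $\gamma$ gives $\gamma^a\le2\le\gamma^b$. Hence $c_r\ge1$ and $c_r=r/\log4+O(1)$.

Suppose that positive weights satisfy (11) with $C=C_*$. Scale them to have sum $1$, and let $\beta=1+1/C$. The first inequality in (11) says that $\sum_{k\ge j}s_k\ge\beta\sum_{k>j}s_k$. Applying it for $j=1,\dots,a$, and treating the second inequality in the same way, we get

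$$\sum_{k>a}s_k\le\beta^{-a},\qquad\sum_{k\le a}s_k\le\beta^{-b}.$$

So $\beta^{-a}+\beta^{-b}\ge1$. This means $\beta\le\gamma$, that is, $C\ge c_r$. Theorem 3.2 now gives the lower bound for $K_r$.

Conversely, let $t_j=(\gamma-1)\gamma^{-\min\{j,\,r+1-j\}}$. These numbers sum to $(1-\gamma^{-a})+(1-\gamma^{-b})=1$. For $j\le b$,

$$\sum_{k<j}t_k=\sum_{k>r+1-j}t_k\le\sum_{k>j}t_k=\gamma^{-j}=c_rt_j.$$

By the symmetry $j\mapsto r+1-j$, all of (11) holds with $C=C_*=c_r$. The weights $s_j=t_j/t_b$ lie between $1$ and $\gamma^{b-1}\le2$, which proves (iii). $\square$

**Remark 3.1.** We have $c_2=1$, $c_3=(1+\sqrt5)/2$ and $c_4=1+\sqrt2$. For large $r$, the worst-case constant of the pair $F_K,F_K^*$ can be reduced by a factor tending to $\log4\approx1.386$, and by no more.

If the conjugate is ignored, smaller constants are available at the cost given in (ii). On $K_r$, every fixed $C$ requires a parameter exponential in $r$, and a parameter polynomial in $r$ forces $\kappa(F)=\Omega(r/\log r)$. The weights behind (ii) run from those of [1] at $C=r-1$ to those of Güler's hyperbolic barrier [5] at $C=1$.

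## 4. Some Examples

We apply the results to the two cones treated in [2], and then to a family built from graphs.

**Example 4.1.** *(Positive definite matrices)*
Here $n_{kj}=1$ for all $j\le k$, so admissible sets have at most one element. For weights $s_k\ge1$, Theorems 2.1 and 3.1 give

$$\kappa(F_s)=\max_{j\le k}\frac{s_k}{s_j},\qquad\kappa(F_s^*)=\max_{j\le k}\frac{s_j}{s_k}.$$

Equal weights give $1$ on both sides, as they must for a multiple of $-\log\det$.

**Example 4.2.** *(Epigraph of a matrix norm)*
Consider

$$K=\{(x,u,t)\in S^m\times\mathbb R^{n\times m}\times\mathbb R:\ t>0,\ tx-u^Tu\text{ is positive definite}\}.$$

A matrix form is $\begin{pmatrix}t\,\mathrm{Id}_n&u\\u^T&x\end{pmatrix}$. The rank is $m+1$, with $n_{k1}=n$ for $k\ge2$ and $n_{kj}=1$ for $2\le j\le k$.

Put $p=\min\{m,n\}$. The family $\mathcal A_1$ consists of $\{1\}$ and the subsets of $\{2,\dots,m+1\}$ with at most $p$ elements. All other primal and dual admissible sets have at most one element. Hence

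$$\kappa(F_K)=p,\qquad\kappa(F_K^*)=1.$$

For finite $C,C_*\ge1$, the statements of Theorem 3.2 hold if and only if

$$CC_*\ge p\qquad\text{and}\qquad\theta\ge m+\max\{1,p/C\}.$$

Necessity follows from Corollaries 3.1 and 3.2. For sufficiency, take

$$F(x,u,t)=-\log\det(x-u^Tu/t)-\max\{1,p/C\}\log t.$$

In particular, the weight $\sqrt p$ on $-\log t$ lowers the larger of the two constants from $p$ to the optimal value $\sqrt p$, with parameter $m+\sqrt p$. So Corollary 3.2 is sharp.

**Example 4.3.** *(Independent sets)*
Let $(V,E)$ be a simple graph with independence number $\alpha\ge1$. Form a directed graph $\Gamma$ on $\{o\}\cup V\cup E$, ordered in this way, with an arc from $o$ to each vertex and from each vertex to each incident edge. In $K=K(\Gamma)$ we have $n_{vo}=1$ and $n_{fo}=2$ for $v\in V$, $f\in E$, and $n_{fv}=1$ when $v\in f$.

A subset of $V\cup E$ is therefore $o$-admissible exactly when it contains no edge together with both of its endpoints. If its vertex part is $W$, its largest possible size is $|W|+|E|-|E(W)|$, where $E(W)$ is the set of edges inside $W$.

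Deleting one endpoint of each edge in $E(W)$ shows that $|W|-|E(W)|\le\alpha$, with equality for a largest independent set. Admissible sets for the other indices have at most $\max\{1,|E|\}$ elements. Thus

$$\kappa(F_K)=|E|+\alpha.$$

By Theorem 3.2, $\theta_K(C)$ equals the rank of $K$ if and only if $C\ge|E|+\alpha$. The matrix form of $K$ has size polynomial in that of the graph. So computing $\kappa(F_K)$ or $\theta_K(C)$ from a matrix form is NP-hard.
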